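# Risk Preference Persuasion with Actions: NP-Hardness and a Tight Exponent for Linear and Second-Order Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver with a fixed average value-at-risk (AV@R) preference can be persuaded optimally by solving a linear program of polynomial size. In the model of Liu (2026), information also makes the receiver revise her confidence level. We determine what this revision costs in finite instances with a unique optimal dual variable, when the receiver takes one action per belief. If she accepts $\varepsilon$-optimal recommendations, a linear program with $\mathrm{poly}(L)\,\varepsilon^{-1/2}$ inequalities solves the sender's problem, where $L$ is the input length. Our main result is that the exponent $1/2$ is optimal among programs that serve all sender objectives and whose convex constraints have bounded dimension. This class includes linear, second-order cone and exponential cone programs, and the bound needs no complexity assumption. With exact best responses, it is strongly NP-hard to tell whether a given action can be induced with probability $0.99$ or not at all. Both lower bounds hold at every rational confidence level in $(0,1)$, even if only one action has a random loss, in only one state.

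## 1 Introduction

Information design is practical largely because of the obedience formulation. For an expected-utility receiver, a short list of linear inequalities describes all joint distributions of states and actions that a sender can induce. The same list serves every sender objective. Chen (2026) showed that a description of polynomial size also exists for a receiver with a fixed AV@R preference.

Liu (2026) proposed a model in which the preference itself responds to information. Each posterior belief determines a revised confidence level in every state, through the time-consistent decomposition of Pflug and Pichler (2016). The receiver then minimizes the average of her revised risks. Assuming that the optimal dual variable is unique, Liu shows that an optimal signal exists and remarks that the sender's benefit can be analyzed as in the standard model. Computational tools are left for future work.

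The revision is governed by a single number, the location of a quantile. It is therefore natural to ask whether a compact obedience formulation survives. We show that it does not, and we find the exact rate at which it can be recovered approximately. The results below concern finite instances under Liu's uniqueness assumption.

- **A linear program.** When obedience is relaxed by $\varepsilon$, a linear program with $\mathrm{poly}(L)\,\varepsilon^{-1/2}$ inequalities suffices (Theorem 1). Two neighboring models, including the one with state-dependent actions and a separable sender loss, have exact linear programs of polynomial size (Proposition 1).
- **A matching lower bound.** The exponent $1/2$ cannot be lowered by any formulation that is independent of the sender's loss and consists of linear equations and convex constraints of bounded dimension (Theorem 3). The bound is unconditional. Exact semidefinite formulations also need superpolynomial size (Corollary 1).
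- **Hardness of deciding benefit.** With exact best responses, deciding whether the sender benefits is strongly NP-hard. For every fixed $\delta>0$, it is hard to distinguish an optimal loss of at most $\delta$ from the worst possible loss $1$ (Theorem 2).

### 1.1 Literature review

Our work draws on information design, nonconvex optimization and extended formulations.

The persuasion model is due to Kamenica and Gentzkow (2011), and the obedience formulation is developed by Bergemann and Morris (2016). Anunrojwong et al. (2024) show that action recommendations can fail for risk-conscious receivers. The closest computational work is Chen (2026). It gives exact linear programs for fixed AV@R and other explicitly listed polyhedral preferences, and proves NP-hardness for preferences with exponentially many implicitly described pieces. Our instances use ordinary AV@R with all data listed. Hau et al. (2023) identify a different difficulty with the decomposition: using it in dynamic programming can produce suboptimal policies.

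One concave quadratic direction makes optimization over a polytope NP-hard (Pardalos and Vavasis 1991; Matsui 1996). We borrow from this literature the idea of forcing integrality with one squared linear form. Our upper bound uses piecewise linearization as in Vavasis (1992).

Lower bounds on formulations go through the factorization method of Yannakakis (1991). Braun et al. (2015) extended it to approximate formulations and Gouveia et al. (2013) to general cones. Fawzi and Parrilo (2013) obtained exponential bounds for semidefinite blocks of fixed size. A tight exponent needs more than an exponential bound: we need a bound nearly equal to the number of vertices that also tolerates error. Kwan et al. (2022), using a theorem of Sgall (1999), obtained such a count for exact linear formulations. We make their example tolerate error by taking tensor powers and applying the common-information argument of Wyner (1975), whose link to nonnegative rank is developed by Braun et al. (2017). The resulting tolerance also lets us treat arbitrary convex constraints of bounded dimension.

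### 1.2 Paper organization

Section 2 states the model. Section 3 gives the upper bounds. Section 4 constructs the hard instances and derives NP-hardness. Section 5 gives the lower bounds on formulations, and Section 6 concludes. Proofs are in the appendices. Logarithms are to base 2.

## 2 Framework

### 2.1 States, losses, and revised preferences

An instance has a finite state space $T$, a finite action set $A$, and a finite set $\Omega$ partitioned into sets $\Omega_t$, $t\in T$. In state $t$ the uncertainty has law $P_t$ with support $\Omega_t$. The prior $\mu_0$ has full support. The receiver's losses are $X_a:\Omega\to[0,1]$, and the sender's losses are $v(a,t)\in[0,1]$. The initial confidence level is $\alpha\in(0,1)$, and we put $\beta=1-\alpha$. All data are rational and explicitly listed, with total bit length $L$.

Write $\mathbb E_t$ for expectation under $P_t$, and $\mathbb E_\mu=\sum_t\mu(t)\mathbb E_t$ for expectation under the mixture $\mu\circ P$. For $0<p\le1$ we use the standard formulas (Rockafellar and Uryasev 2002; Pflug and Pichler 2016)

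$$p\,\mathrm{AV@R}_{1-p}(X)=\max\{\mathbb E[X\zeta]:0\le\zeta\le1,\ \mathbb E\zeta=p\}=\min_\nu\{p\nu+\mathbb E(X-\nu)_+\}.\tag{1}$$

The maximum is attained by filling $\zeta$ from the largest value of $X$ downward. The minimum is attained at the value where the filling stops. Let

$$R_t(a,p)=\mathrm{AV@R}_{1-p}(X_a\mid t),\qquad R_t(a,0)=\max_{\Omega_t}X_a .$$

An *anchor* at belief $\mu$ is an action $b$ that minimizes $\mathrm{AV@R}_\alpha(X_b)$ under $\mu\circ P$. Let $\zeta$ attain the maximum in (1) for $X_b$, the law $\mu\circ P$ and $p=\beta$, and put $p_t=\mathbb E_t\zeta$. The numbers $Z_t=p_t/\beta$ are the optimal dual variables of the Pflug–Pichler decomposition. The revised confidence level in state $t$ is $1-p_t$.

**Assumption 1.** For every belief $\mu$ and every anchor at $\mu$, the maximizer $\zeta$ is unique $(\mu\circ P)$-almost surely.

This is the uniqueness hypothesis of Theorem 2 in Liu (2026). It holds whenever each anchor's loss is injective on $\Omega$.

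In Liu's problem with one action per belief, the receiver minimizes the average revised risk

$$C_a(\mu,b)=\sum_{t\in T}\mu(t)R_t(a,p_t).\tag{2}$$

Two comments on this criterion will be useful. First, Liu also describes anchoring the revision at the action that is optimal under the prior. Our hard instances have the same anchor at every belief, so the lower bounds cover both conventions.

Second, (2) omits the weights $Z_t$, so $C_b(\mu,b)$ can exceed $\mathrm{AV@R}_\alpha(X_b)$, contrary to an inequality displayed in Liu (2026, Section 2.3). In that paper's numerical example, at the belief $(1/3,2/3)$, the two values are $160/3$ and $50$. The same effect occurs in our construction.

### 2.2 The sender's problem and its formulations

A *scheme* is a finite list of signals $s$. Each has a probability $\eta_s>0$, a posterior $\mu_s$, an anchor $b_s$ at $\mu_s$ and a recommended action $a_s$, and $\sum_s\eta_s\mu_s=\mu_0$. The scheme is *$\varepsilon$-obedient* if

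$$C_{a_s}(\mu_s,b_s)\le C_a(\mu_s,b_s)+\varepsilon\qquad\text{for all }s\text{ and }a.$$

Its *outcome* is the joint distribution $\varphi(t,a)=\sum_{s:a_s=a}\eta_s\mu_s(t)$. Let $\mathcal O_\varepsilon$ be the set of outcomes of $\varepsilon$-obedient schemes. With ties broken in his favor, the sender's optimal loss is

$$\mathrm{OPT}=\inf_{\varphi\in\mathcal O_0}\sum_{t,a}v(a,t)\varphi(t,a).$$

**Definition 1.** An *$\varepsilon$-formulation of size $N$ and width $d$* is a representation

$$\mathcal Q=\{\Pi_0(y):y\in\mathcal H,\ \Pi_i(y)\in K_i\text{ for }i=1,\dots,N\}$$

of a set with $\mathcal O_0\subseteq\mathcal Q\subseteq\mathcal O_\varepsilon$. Here $\mathcal H$ is a finite-dimensional affine space, the maps $\Pi_i$ are affine, and the sets $K_i\subseteq\mathbb R^d$ are convex.

For every sender loss $v$, optimizing over $\mathcal Q$ uses only $\varepsilon$-obedient outcomes and has value at most $\mathrm{OPT}$. The definition does not restrict the number of variables or equations, the coefficients, or the time needed to find them.

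A linear program with $N$ inequalities has size $N$ and width 1. Exponential and power cones have width 3. A second-order cone program of total cone dimension $N$ can be written with size $O(N)$ and width 3 (Ben-Tal and Nemirovski 2001). Semidefinite blocks of bounded order have bounded width.

## 3 Linear programs for preference persuasion

Once we know the anchor and the point of $\Omega$ where the filling in (1) stops, only one revised level still varies with the belief. Its contribution to (2) can be linearized with a quadratic error.

**Lemma 1.** *Suppose Assumption 1 holds, and let $m\ge1$ be an integer. In time $\mathrm{poly}(L,m)$ one can construct at most $m\cdot\mathrm{poly}(L)$ polytopes in $\Delta(T)$, called cells. Each has $\mathrm{poly}(L)$ inequalities and carries an action $b$ and affine functions $\tilde C_a$, $a\in A$, such that:*

*(i) at every $\mu$ in the cell, $b$ is an anchor and $0\le C_a(\mu,b)-\tilde C_a(\mu)\le m^{-2}$ for all $a$;*

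*(ii) whenever $b$ is an anchor at $\mu$, some cell carrying $b$ contains $\mu$.*

Recommending a cell together with an action gives the upper bound.

**Theorem 1.** *Under Assumption 1, for every rational $\varepsilon\in(0,1]$ there is a linear $\varepsilon$-formulation of size $\mathrm{poly}(L)\,\varepsilon^{-1/2}$. An $\varepsilon$-obedient scheme with at most $|T|$ signals and loss at most $\mathrm{OPT}$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

Two nearby models need no approximation.

**Proposition 1.** *Under Assumption 1, a linear program of polynomial size solves the sender's problem exactly in each of the following variants.*

*(i) The receiver uses the weights $\mu(t)Z_t$ in place of $\mu(t)$ in (2).*

*(ii) In each state $t$ the receiver chooses an action $a_t$ minimizing $R_t(\cdot,p_t)$, and the sender's loss is $v(a_t,t)$.*

The lower bounds below therefore come from averaging the revised risks under the belief itself, as (2) does.

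## 4 Encoding Boolean constraints in a confidence level

Actions whose losses are known in each state impose linear inequalities on the beliefs at which a target action is optimal. The revised level adds one nonconvex inequality, of the form $w\le y^2$. We choose linear inequalities that force $w\ge y^2$, with equality only at beliefs that encode a bit string. For the tight exponent, the encoding must store $n$ bits in a number $y$ of precision close to $2^{-n}$. We achieve this by storing the bits in long blocks.

### 4.1 The construction

Fix rationals $\alpha,\delta\in(0,1)$. Let $r,k\ge1$ be integers, and put $n=rk$ and $B=3\cdot2^r$. We view $x\in\{0,1\}^n$ as $k$ blocks of $r$ bits, and identify each block with a *label* $\ell\in\{0,\dots,2^r-1\}$.

Let $\mathcal I$ be a finite set. Let $\mathcal G$ be a finite family of affine functions $g(x,z)$ on $\mathbb R^n\times\mathbb R^{\mathcal I}$ with integer coefficients. Let the integer $\Lambda\ge1$ bound the sum of the absolute values of the coefficients of each $g$, including the constant term. A *solution* is a pair $(x,z)\in\{0,1\}^n\times[0,1]^{\mathcal I}$ with $g(x,z)\ge0$ for all $g\in\mathcal G$.

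**States.** The states are $t_0,t_+,t_-$, the elements of $\mathcal I$, and the tuples $(j,\ell,\sigma,\tau)$, where $1\le j\le k$, $\ell$ is a label and $\sigma,\tau\in\{0,1\}$. The tuples with first entry $j$ form *block $j$*. Put

$$\theta=\frac{\alpha\delta}{2|T|},\qquad q=\frac{\beta\theta}{32},\qquad M=\frac{\Lambda}{q\theta},\qquad \Gamma=\frac{1600\Lambda M}{\theta}.$$

The prior gives mass $(1-\delta)\beta$ to $t_+$, mass $(1-\delta)\alpha$ to $t_-$, and mass $\delta/(|T|-2)$ to each other state. In state $t_0$, a *disaster* occurs with probability $q$, and $\Omega_{t_0}$ has two points. Every other $\Omega_t$ is a single point.

**Linear conditions.** Define

$$Y=\frac{\sigma+3\ell}{B},\qquad W=\frac{\tau+6\ell\sigma+9\ell^2}{B^2}.$$

Both take values in $[0,1]$. For a belief $\mu$ and a function $f(\ell,\sigma,\tau)$, let

$$\langle f\rangle_j=\frac1\theta\sum_{\ell,\sigma,\tau}\mu(j,\ell,\sigma,\tau)f(\ell,\sigma,\tau),\qquad S=\frac{\mu(t_0)}{\theta},\qquad U=\frac{\beta-\mu(t_+)}{4q\theta},$$

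with $\langle Y\rangle_0=\langle W\rangle_0=0$. For a coordinate $i$ in block $j$, let $x_i(\mu)=\langle f\rangle_j$, where $f$ is the corresponding bit of $\ell$. For $I\in\mathcal I$, let $z_I(\mu)=\mu(I)/\theta$. Consider the conditions

$$\langle1\rangle_j=1,\qquad\langle\sigma\rangle_j=\langle Y\rangle_{j-1},\qquad\langle\tau\rangle_j=\langle W\rangle_{j-1}\qquad(1\le j\le k),\tag{3}$$

$$S=1+\langle Y\rangle_k,\qquad U=1,\qquad g(x(\mu),z(\mu))\ge0\quad(g\in\mathcal G).\tag{4}$$

Split each equation into two inequalities and move all terms to one side. Each condition then reads $G(\mu)\ge0$ for an affine function $G$. If $G_t$ is its value at the point mass on $t$, then $G(\mu)=\sum_t\mu(t)G_t$ and $|G_t|\le M$.

**Actions.** Let $h_t$, $t\in T$, be the distinct multiples of $\theta/(64|T|)$ in $(0,\theta/64]$, with the largest at $t_+$ and the second largest at $t_0$. There is a default action $a_0$, a target action $a^*$, and an action $a_G$ for each inequality $G\ge0$. Their losses in state $t$ are

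$$\begin{aligned}
X_{a_0}&=h_t+\tfrac12\,\mathbf 1\{\text{disaster}\},\\
X_{a^*}&=h_t+\tfrac\theta8+\tfrac18(2Y+W)\,\mathbf 1\{t\text{ is in block }k\},\\
X_{a_G}&=X_{a^*}+\tfrac{\theta}{16M}\,G_t .
\end{aligned}$$

All losses lie in $[0,1]$. Given the state, the only random loss is that of $a_0$ in $t_0$. The sender loses $0$ if the action is $a^*$ and $1$ otherwise.

**Lemma 2.** *At every belief, $a_0$ is the only anchor, and Assumption 1 holds. Writing $C_a$ for $C_a(\mu,a_0)$, we have*

$$C_{a_G}-C_{a^*}=\frac{\theta}{16M}\,G(\mu).\tag{5}$$

*If $0<4qU\le S\le4U$, then also*

$$C_{a_0}-C_{a^*}=\frac\theta8\left(\frac{S^2}{U}-1-2\langle Y\rangle_k-\langle W\rangle_k\right).\tag{6}$$

Under (4), the bracket in (6) equals $\langle Y\rangle_k^2-\langle W\rangle_k$. The next two lemmas relate solutions to the beliefs that induce $a^*$.

**Lemma 3.** *For every solution $(x,z)$ there is an outcome $\varphi\in\mathcal O_0$ with*

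$$\sum_t\varphi(t,a^*)=1-\delta,\qquad \varphi(I,a^*)=(1-\delta)\theta z_I\quad(I\in\mathcal I).$$

**Lemma 4.** *Let $0\le\xi\le1$ and $0\le\varepsilon\le\xi/(\Gamma B^{2k})$. Suppose that $C_{a^*}\le C_a+\varepsilon$ for all $a$ at a belief $\mu$. Then some $x\in\{0,1\}^n$ satisfies $g(x,z(\mu))\ge-\xi$ for all $g\in\mathcal G$.*

### 4.2 Can the sender tell whether persuasion is beneficial?

Taking $\mathcal G$ to be the clauses of a formula gives the first lower bound.

**Theorem 2.** *Fix rationals $\alpha,\delta\in(0,1)$. Consider instances with confidence level $\alpha$ that satisfy Assumption 1 and in which disclosing nothing gives loss $1$. It is strongly NP-hard to distinguish $\mathrm{OPT}\le\delta$ from $\mathrm{OPT}=1$. Moreover, unless $\mathrm P=\mathrm{NP}$, no algorithm finds an $\varepsilon$-obedient scheme of loss at most $\mathrm{OPT}$ in time $\mathrm{poly}(L,\log(1/\varepsilon))$.*

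In the standard model, one linear program decides whether the sender benefits. Here no necessary and sufficient condition can be checked in polynomial time, unless $\mathrm P=\mathrm{NP}$. Appendix B also shows that NP-hardness, in the ordinary sense, persists under any tie-breaking rule and with fully supported posteriors.

## 5 Size of formulations

We now turn to bounds that need no complexity assumption. The first step is a version of the factorization theorems of Yannakakis (1991) and Gouveia et al. (2013).

**Lemma 5.** *Let $\mathcal Q$ have a representation of size $N$ and width $d$. Let $\Phi_w$ be finitely many affine functions that are nonnegative on $\mathcal Q$, and let $\varphi^x$ be finitely many points of $\mathcal Q$. Then the matrix $(\Phi_w(\varphi^x))_{w,x}$ is a sum of $N+1$ nonnegative matrices, each of rank at most $d+1$.*

We apply this to tensor powers of a matrix of Kwan et al. (2022, Section 3). For $r\ge4$, let $m=\lceil\sqrt r\rceil$ and define

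$$F(w,x)=\prod_{0\le i\le r,\ m\mid i}(w\cdot x-i)^2,\qquad w,x\in\{0,1\}^r.$$

This is a product of $D=2(\lfloor r/m\rfloor+1)=O(\sqrt r)$ factors that are affine in $x$. For $w,x\in\{0,1\}^{rk}$ with blocks $w_j,x_j$, let

$$F_k(w,x)=\prod_{j=1}^kF(w_j,x_j)+8^{-k}.$$

The added constant absorbs the error allowed by $\varepsilon$-obedience. It also removes every zero, so arguments based only on the support of the matrix no longer apply.

**Lemma 6.** *There is an absolute constant $c$ with the following property. Fix $r\ge4$ and $d\ge1$. For all sufficiently large $k$, every decomposition of $F_k$ into nonnegative matrices of rank at most $d+1$ has at least $2^{k(r-c\sqrt r\log r)}$ terms.*

The construction of Section 4 realizes $F_k$ at a tolerance of about $2^{-2rk}$, while Lemma 6 requires about $2^{rk}$ constraints. This gives the main result.

**Theorem 3.** *Fix a rational $\alpha\in(0,1)$ and $\kappa>0$. There is a sequence of instances with confidence level $\alpha$ satisfying Assumption 1, with tolerances $\varepsilon_k\to0$ and lengths $L_k\le\varepsilon_k^{-\kappa}$, such that the following holds. For every fixed $d$ and all sufficiently large $k$, every $\varepsilon_k$-formulation of width $d$ has size at least*

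$$\varepsilon_k^{-1/2+\kappa}.$$

*In particular, for no fixed width can the size in Theorem 1 be improved to $\mathrm{poly}(L)\,\varepsilon^{-c'}$ with $c'<1/2$.*

For exact formulations, a known bound also covers semidefinite constraints of unrestricted order.

**Corollary 1.** *Fix a rational $\alpha\in(0,1)$. There are instances of length $\mathrm{poly}(n)$ satisfying Assumption 1 for which every representation of $\mathcal O_0$ as an affine image of a spectrahedron needs matrices of order $2^{\Omega(n^{2/13})}$.*

## 6 Conclusion

When the receiver takes one action per belief, a single revised confidence level is enough to destroy the compact obedience formulation. Under dual uniqueness, $1/2$ is the optimal exponent of $1/\varepsilon$ for formulations of bounded width whose size is otherwise polynomial. Linear programs already attain it.

Several questions remain. Our instances use a growing number of actions, and we have not determined the dependence on that number alone. We do not know whether unrestricted semidefinite programs can lower the exponent. Without Assumption 1, many revised levels can vary independently, and the proof of Theorem 1 no longer applies.

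## Appendix A. Proofs from Section 3

**Proof of Lemma 1.** For each action $a$, fix an ordering of $\Omega$ along which $X_a$ is nonincreasing. Choose $J=O(L)$ with $2^{-J}\le P_t(\omega)$ for all $t$ and $\omega\in\Omega_t$. The *grid* of state $t$ consists of $0$, the partial sums of $P_t$ along each ordering, and the numbers $2^{-j}(1+i/m)$ for $1\le j\le J$ and $0\le i<m$.

Between consecutive grid points $p_-<p_+$, formula (1) gives

$$R_t(a,p)=\nu_a+\frac{e_a}{p},\qquad 0\le e_a=\mathbb E_t(X_a-\nu_a)_+\le p_-,\tag{7}$$

where $\nu_a$ is a value of $X_a$ that depends only on $t$, $a$ and the interval. If $p_-=0$, then $e_a=0$ and $R_t(a,\cdot)$ is constant on the interval. Otherwise $p_+\le(1+1/m)p_-$.

Fix an action $b$, a state $t'$ and a point $\omega\in\Omega_{t'}$. Let $c_t$ be the $P_t$-mass of the points before $\omega$ in the ordering of $b$, and let

$$u(\mu)=\beta-\sum_{t\ne t'}\mu(t)c_t.$$

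For each grid interval $[p_-,p_+]\subseteq[c_{t'},c_{t'}+P_{t'}(\omega)]$ of state $t'$, define a cell by

$$p_-\mu(t')\le u(\mu)\le p_+\mu(t'),\tag{8}$$

$$\beta X_b(\omega)+\mathbb E_\mu(X_b-X_b(\omega))_+\le\beta\nu+\mathbb E_\mu(X_a-\nu)_+\qquad(a\in A,\ \nu\in X_a(\Omega)).\tag{9}$$

Under (8), the filling for $X_b$ can stop at $\omega$. The left side of (9) is then $\beta\,\mathrm{AV@R}_\alpha(X_b)$, so (9) says exactly that $b$ is an anchor. Conversely, given $\mu$ and an anchor $b$, take the first $\omega$ at which the cumulative mass reaches $\beta$. Then (8) holds for one of the grid intervals. This proves (ii).

On the cell, Assumption 1 gives $p_t=c_t$ for the states $t\ne t'$ of positive probability, and $\mu(t')p_{t'}=u(\mu)$. If $p_-=0$, then $C_a$ is affine on the cell and we take $\tilde C_a=C_a$. Otherwise let

$$\tilde C_a(\mu)=\sum_{t\ne t'}\mu(t)R_t(a,c_t)+\Big(\nu_a+\frac{2e_a}{p_-}\Big)\mu(t')-\frac{e_a}{p_-^2}\,u(\mu).$$

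This equals $C_a$ when $\mu(t')=0$. When $\mu(t')>0$, put $p=p_{t'}$. Then

$$0\le C_a(\mu,b)-\tilde C_a(\mu)=\mu(t')\,\frac{e_a(p-p_-)^2}{p\,p_-^2}\le\frac{(p-p_-)^2}{p_-^2}\le\frac1{m^2}.$$

There are at most $|A||\Omega|(mJ+|A||\Omega|)$ cells, each with $O(|A||\Omega|)$ inequalities. ∎

**Proof of Theorem 1.** Take $m=\lceil\sqrt{2/\varepsilon}\rceil$. For each cell and each action $a$, consider the polytope of beliefs in the cell that satisfy $\tilde C_a\le\tilde C_{a'}+m^{-2}$ for all $a'$. By Lemma 1, it contains every belief of the cell at which $a$ is optimal under the cell's anchor. At each of its points, $a$ is optimal up to $2m^{-2}\le\varepsilon$.

For each polytope, introduce a vector $y\in\mathbb R^T_+$ constrained to the cone over it. The inequalities of this cone are obtained by multiplying constant terms by $\sum_ty(t)$. Require the vectors to sum to $\mu_0$, and let $\varphi(\cdot,a)$ be the sum of those that belong to $a$.

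Every $0$-obedient scheme gives a feasible point, by assigning each $\eta_s\mu_s$ to a suitable cone. Every feasible point gives an $\varepsilon$-obedient scheme, by normalizing its nonzero vectors. So this is an $\varepsilon$-formulation of the stated size.

Solve the linear program with objective $v$. Then fix the resulting beliefs and actions, and optimize again over their weights. This second program has $|T|$ equations, so a basic optimal solution uses at most $|T|$ signals. ∎

**Proof of Proposition 1.** Use the cells (8)–(9) with only $0$ and the partial sums as grid points. Formula (7) still holds, and the number of cells is polynomial.

In variant (i), state $t'$ contributes $(\nu_au(\mu)+e_a\mu(t'))/\beta$ to the criterion. The criterion is thus affine on each cell, and the preceding proof applies with no error.

In variant (ii), add to each grid the isolated points where two of the functions (7) agree. These points are rational, and there are polynomially many. Also allow cells with $p_-=p_+$ equal to a grid point. For $t\ne t'$, attach to the cell the sender's best action among the minimizers of $R_t(\cdot,c_t)$. For $t'$, attach his best action among those that minimize $R_{t'}(\cdot,p)$ for all $p\in[p_-,p_+]$.

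The set of minimizers is constant in the interior of each interval, and its members remain optimal at the endpoints. Hence every belief and anchor lie in a cell whose attached actions are best for the sender at that belief. His loss is linear on each cell, so a linear program with one cone per cell is exact. ∎

## Appendix B. Proofs from Section 4

**Proof of Lemma 2.** At every belief,

$$\mathrm{AV@R}_\alpha(X_{a_0})\le\frac\theta{64}+\frac q{2\beta}=\frac\theta{32}.$$

Every other action loses at least $\theta/16$ with certainty. Thus $a_0$ is the only anchor. Its loss is injective on $\Omega$, so Assumption 1 holds.

A loss that is constant in a state has the same AV@R at every level. This gives (5) and

$$C_{a^*}=\sum_t\mu(t)h_t+\frac\theta8\big(1+2\langle Y\rangle_k+\langle W\rangle_k\big).$$

The three largest values of $X_{a_0}$ occur, in order, at the disaster, at $t_+$, and at the other point of $\Omega_{t_0}$. The hypothesis on $S$ and $U$ says that $\mu(t_0)>0$ and

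$$q\mu(t_0)\le\beta-\mu(t_+)\le\mu(t_0).$$

So the filling can stop at the third of these points, and

$$p_{t_0}=\frac{\beta-\mu(t_+)}{\mu(t_0)}=\frac{4qU}{S}\in[q,1].$$

For $p\ge q$ we have $R_{t_0}(a_0,p)=h_{t_0}+q/(2p)$. Therefore $C_{a_0}=\sum_t\mu(t)h_t+\theta S^2/(8U)$, which gives (6). ∎

**Proof of Lemma 3.** Let $\ell_1,\dots,\ell_k$ be the labels of $x$. Put $y_0=0$ and $y_j=(y_{j-1}+3\ell_j)/B\in[0,1]$.

Give block $j$ total mass $\theta$. Within it, set $\ell=\ell_j$ and let $\sigma,\tau$ be independent bits with means $y_{j-1}$ and $y_{j-1}^2$. Then $\langle Y\rangle_j=y_j$ and $\langle W\rangle_j=y_j^2$, so (3) holds. Set

$$\mu(I)=\theta z_I,\qquad\mu(t_0)=\theta(1+y_k),\qquad\mu(t_+)=\beta-4q\theta .$$

The remaining mass is

$$\mu(t_-)=\alpha-\theta\Big(1+y_k+k+\sum_Iz_I-4q\Big).$$

The bracket lies between $0$ and $|T|$, so $\mu(t_-)\in[0,\alpha]$. Thus $\mu$ is a belief satisfying (3) and (4). By (5) and (6), $a^*$ is optimal at $\mu$.

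Every state other than $t_\pm$ has mass at most $2\theta\le\delta/(|T|-2)$. Hence $(1-\delta)\mu\le\mu_0$ in every coordinate. Induce $\mu$ with probability $1-\delta$ and recommend $a^*$. On the remaining mass, disclose the state and recommend $a_0$. At a disclosed state $p_t=\beta$, so (2) is the unrevised AV@R and $a_0$ is optimal. This scheme has the required outcome. ∎

**Proof of Lemma 4.** Put $\rho=\xi/(100\Lambda B^{2k})$. Then $\rho\le1/100$ and $16M\varepsilon/\theta\le\rho$. By (5), every condition in (3) and (4) holds up to an additive error $\rho$.

Let $\mathbb E_j$ denote expectation under $\mu$ conditioned on block $j$. For $f$ with values in $[0,1]$,

$$|\langle f\rangle_j-\mathbb E_jf|=|\langle1\rangle_j-1|\,\mathbb E_jf\le\rho.\tag{10}$$

Put $y_j=\mathbb E_jY$, $w_j=\mathbb E_jW$ and $\Delta_j=w_j-y_j^2$, with $y_0=w_0=0$. We bound $\Delta_k$ from both sides.

*Lower bound.* By (3) and (10), $\mathbb E_j\sigma$ is within $3\rho$ of $y_{j-1}$, and $\mathbb E_j\tau$ is within $3\rho$ of $w_{j-1}$. Let $(\ell',\sigma')$ be an independent copy of $(\ell,\sigma)$. Since labels are integers,

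$$|\mathrm{Cov}_j(\ell,\sigma)|=\tfrac12\big|\mathbb E_j(\ell-\ell')(\sigma-\sigma')\big|\le\tfrac12\mathbb E_j(\ell-\ell')^2=\mathrm{Var}_j(\ell).$$

It follows that

$$\begin{aligned}B^2\Delta_j&=\mathbb E_j\tau-(\mathbb E_j\sigma)^2+6\,\mathrm{Cov}_j(\ell,\sigma)+9\,\mathrm{Var}_j(\ell)\\&\ge\Delta_{j-1}-9\rho+3\,\mathrm{Var}_j(\ell).\end{aligned}$$

Iterating, and using $9/(B^2-1)\le1$, we obtain

$$\Delta_k\ge3B^{-2k}\sum_j\mathrm{Var}_j(\ell)-\rho.\tag{11}$$

*Upper bound.* We have $1-\rho\le S\le1+y_k+2\rho$ and $|U-1|\le\rho$. Since $q\le1/32$, formula (6) applies. Its bracket is at least $-8\varepsilon/\theta\ge-\rho$. Also,

$$\frac{S^2}{U}\le\big((1+y_k)^2+9\rho\big)(1+2\rho)\le(1+y_k)^2+18\rho,$$

and (10) gives $1+2\langle Y\rangle_k+\langle W\rangle_k\ge1+2y_k+w_k-3\rho$. Therefore $\Delta_k\le22\rho$. Together with (11), this yields

$$\sum_j\mathrm{Var}_j(\ell)\le8\rho B^{2k}.$$

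*Rounding.* Let $\ell_j$ be a most likely label in block $j$, and let $x$ be the string with these labels. Conditionally on block $j$,

$$\Pr(\ell\ne\ell_j)\le\Pr(\ell\ne\ell')\le2\,\mathrm{Var}_j(\ell)\le16\rho B^{2k}.$$

By (10), $|x_i(\mu)-x_i|\le17\rho B^{2k}$ for every $i$. Hence $g(x,z(\mu))\ge-\rho-17\Lambda\rho B^{2k}\ge-\xi$. ∎

**Proof of Theorem 2.** Given a 3-CNF formula in $n$ variables, take $r=1$, $k=n$ and $\mathcal I=\emptyset$. For each clause, let $g$ be the sum of its literals minus $1$, writing a negated variable as $1-x_i$. We may take $\Lambda=5$. The instance has polynomial length, and all its numerators and denominators are bounded by a polynomial in $n$.

At the prior, $U=8\delta/\theta^2>1$. By (5), $a^*$ is not optimal there, so disclosing nothing gives loss $1$.

If the formula is satisfiable, Lemma 3 gives $\mathrm{OPT}\le\delta$. Now let $\varepsilon=1/(2\Gamma\,36^n)$, and suppose that an $\varepsilon$-obedient scheme recommends $a^*$. By Lemma 4, some Boolean $x$ has $g(x)\ge-1/2$ for every clause. These values are integers, so $x$ satisfies the formula. For an unsatisfiable formula, every $\varepsilon$-obedient scheme therefore has loss $1$. Since $\log(1/\varepsilon)=O(n)$, both claims follow. ∎

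*Tie-breaking and full support.* In this instance, lower $X_{a^*}$ by $\varepsilon/2$ and leave the other losses unchanged. The anchor is still $a_0$. If the formula is unsatisfiable, $a^*$ is still never optimal. If it is satisfiable, $a^*$ is strictly optimal at the belief $\mu$ of Lemma 3. By (5) and (6), it stays strictly optimal at $\mu'=(1-\lambda)\mu+\lambda\mu_0$ for small $\lambda>0$. Both $\mu'$ and $(\mu_0-(1-\delta)\mu')/\delta$ are fully supported beliefs. Splitting the prior between them gives loss at most $\delta$ under any tie-breaking rule.

## Appendix C. Proofs from Section 5

**Proof of Lemma 5.** Let $\mathcal Y$ be the convex set of feasible $y$. Replacing $K_i$ by $\Pi_i(\mathcal Y)$ leaves $\mathcal Y$ unchanged. After this replacement, a relative interior point of $\mathcal Y$ is mapped into the relative interior of every $K_i$ (Rockafellar 1970, Theorem 6.6).

Fix $w$. Minimize $\Phi_w(\Pi_0(y))$ over $(y,u_1,\dots,u_N)\in\mathcal H\times K_1\times\dots\times K_N$, subject to $u_i=\Pi_i(y)$. The infimum is finite and nonnegative, and a feasible point lies in the relative interior of the product. Lagrange multipliers therefore exist (Rockafellar 1970, Theorem 28.2). That is, there are $\lambda_{w,i}\in\mathbb R^d$ with

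$$\Phi_w(\Pi_0(y))+\sum_i\lambda_{w,i}\cdot(u_i-\Pi_i(y))\ge0\qquad(y\in\mathcal H,\ u_i\in K_i).$$

The part that depends on $y$ is affine and bounded below on $\mathcal H$, so it is a constant $c_w$. Each $m_{w,i}=\inf_{u\in K_i}\lambda_{w,i}\cdot u$ is finite, and $c_w+\sum_im_{w,i}\ge0$. Choose $y^x\in\mathcal Y$ with $\Pi_0(y^x)=\varphi^x$. Then

$$\Phi_w(\varphi^x)=\Big(c_w+\sum_im_{w,i}\Big)+\sum_{i=1}^N\big(\lambda_{w,i}\cdot\Pi_i(y^x)-m_{w,i}\big).$$

Each of the $N+1$ terms is a nonnegative matrix of rank at most $d+1$. ∎

**Proof of Lemma 6.** We use Corollary 3.5 of Sgall (1999), in the form stated by Kwan et al. (2022, Theorem 3.3):

> Let $1\le s<m\le r$ and $\mathcal A,\mathcal B\subseteq\{0,1\}^r$. If $w\cdot x$ takes only $s$ values modulo $m$ on $\mathcal A\times\mathcal B$, then $|\mathcal A||\mathcal B|\le2^{r+s+rH(s/r)}$, where $H$ is the binary entropy.

*Step 1: one block.* We first recall the estimates of Kwan et al. The entries of $F$ are integers in $[0,r^D]$, and they vanish exactly when $m$ divides $w\cdot x$. At least a quarter of them are nonzero, as one sees by fixing all but the last coordinates of $w$ and $x$. By Sgall's theorem, a rectangle $\mathcal A\times\mathcal B$ containing no zero has at most $2^{r+O(\sqrt r\log r)}$ entries.

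Let $\psi$ be the probability distribution proportional to $F$. Its entries are at most $4r^D4^{-r}$. So every rectangle containing no zero has $\psi$-mass at most $2^{-I_0}$, where $I_0=r-O(\sqrt r\log r)$.

Call a distribution of $(w,x)$ a *product* if $w$ and $x$ are independent, and write $\mathrm{KL}$ for relative entropy. Every product $\chi$ satisfies $\mathrm{KL}(\chi\|\psi)\ge I_0$. Indeed, its support is a rectangle. If that rectangle contains a zero, the divergence is infinite. Otherwise it is at least $-\log\psi(\operatorname{supp}\chi)$.

Let $\psi_\gamma=(1-\gamma)\psi+\gamma4^{-r}$. The products form a compact set, and relative entropy is jointly lower semicontinuous. Hence there is $\gamma\in(0,1/2]$, depending only on $r$, such that $\mathrm{KL}(\chi\|\psi_\gamma)\ge I_0-1$ for every product $\chi$.

*Step 2: $k$ blocks.* Under a product on $\{0,1\}^{rk}\times\{0,1\}^{rk}$, the blocks $w_j$ and $x_j$ remain independent given all earlier blocks. The chain rule therefore gives, for every such product $\chi$,

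$$\mathrm{KL}(\chi\|\psi_\gamma^{\otimes k})\ge k(I_0-1).\tag{12}$$

*Step 3: from bounded rank to products.* Let $\bar F_k$ be $F_k$ normalized to total mass one. The average entry of $F^{\otimes k}$ is at least $4^{-k}$. The added constant thus carries at most a fraction $2^{-k}$ of the mass, and $\|\bar F_k-\psi^{\otimes k}\|_1\le2/k$.

Suppose that $\bar F_k$ is a sum of $N'$ nonnegative matrices of rank at most $d+1$. In one summand, normalize the nonzero columns to probability vectors. They lie in the $\ell_1$ unit ball of a space of dimension at most $d+1$. Choose a maximal subset of them with pairwise distances greater than $1/k$. Comparing volumes shows that it has at most $(2k+1)^{d+1}$ members.

Replace each nonzero column by its mass times a nearest chosen vector. The columns assigned to one vector form a nonnegative matrix of rank one. Doing this in every summand moves $\bar F_k$ by at most $1/k$ in $\ell_1$. We obtain a mixture $\psi'=\sum_i\lambda_i\chi_i$ of at most $N'(2k+1)^{d+1}$ products, with

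$$\|\psi'-\psi^{\otimes k}\|_1\le3/k.$$

*Step 4: counting the products.* Where $\psi'\le2\psi^{\otimes k}$, the ratio $\psi'/\psi_\gamma^{\otimes k}$ is at most $2^{k+1}$. On the remaining entries $\psi'<2(\psi'-\psi^{\otimes k})$, so they have $\psi'$-mass at most $6/k$. There the ratio is at most $(4^r/\gamma)^k$. Thus

$$\mathrm{KL}(\psi'\|\psi_\gamma^{\otimes k})\le k+1+6\log(4^r/\gamma).\tag{13}$$

Since $\lambda_i\chi_i\le\psi'$,

$$\begin{aligned}\sum_i\lambda_i\mathrm{KL}(\chi_i\|\psi_\gamma^{\otimes k})-\mathrm{KL}(\psi'\|\psi_\gamma^{\otimes k})&=\sum_i\lambda_i\mathrm{KL}(\chi_i\|\psi')\\&\le\sum_i\lambda_i\log\frac1{\lambda_i}\le\log\big(N'(2k+1)^{d+1}\big).\end{aligned}$$

Combining this with (12) and (13) gives

$$\log N'\ge k(I_0-2)-(d+1)\log(2k+1)-1-6\log(4^r/\gamma).$$

For fixed $r$ and $d$ and large $k$, the right side is at least $k(I_0-3)$. ∎

**Proof of Theorem 3.** Use the construction of Section 4 with $\delta=1/2$ and a fixed $r\ge4$, to be chosen below. Let $\mathcal I$ consist of the subsets of $\{1,\dots,n\}$ with at most $D$ elements in each block. Then $|\mathcal I|\le(r+1)^{Dk}$. Let $\mathcal G$ express, for every $I\in\mathcal I$, the inequalities

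$$z_I\le1,\qquad z_I\le x_i\quad(i\in I),\qquad z_I\ge1-\sum_{i\in I}(1-x_i).\tag{14}$$

We may take $\Lambda=2n+2$. Write $x^I=\prod_{i\in I}x_i$. Every Boolean $x$ gives a solution with $z_I=x^I$. Let $\varphi^x\in\mathcal O_0$ be the outcome supplied by Lemma 3.

For $w\in\{0,1\}^n$, expand the product over the blocks and reduce it using $x_i^2=x_i$:

$$\prod_{j=1}^kF(w_j,x_j)=\sum_{I\in\mathcal I}c_{w,I}\,x^I\qquad(x\in\{0,1\}^n).$$

There are $Dk$ affine factors, and the absolute values of the coefficients of each sum to at most $2r$. Hence $\sum_I|c_{w,I}|\le(2r)^{Dk}$. Define

$$\xi=8^{-k}(2r)^{-Dk},\qquad\varepsilon_k=\frac{\xi}{\Gamma B^{2k}},$$

$$\Phi_w(\varphi)=\frac1\theta\sum_{I\in\mathcal I}c_{w,I}\,\varphi(I,a^*)+8^{-k}\sum_{t\in T}\varphi(t,a^*).$$

We claim that $\Phi_w\ge0$ on $\mathcal O_{\varepsilon_k}$. Let an $\varepsilon_k$-obedient scheme recommend $a^*$ at $\mu$. By Lemma 4, there is a Boolean $x$ such that $(x,z(\mu))$ satisfies (14) up to error $\xi$. Since $z(\mu)\ge0$, this gives $|z_I(\mu)-x^I|\le\xi$ for all $I$. Therefore

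$$\sum_Ic_{w,I}\,z_I(\mu)+8^{-k}\ge\prod_jF(w_j,x_j)\ge0.$$

Summing over the signals that recommend $a^*$, weighted by their probabilities, proves the claim.

By Lemma 3, $\Phi_w(\varphi^x)=F_k(w,x)/2$. Any $\varepsilon_k$-formulation contains every $\varphi^x$, and every $\Phi_w$ is nonnegative on it. If it has size $N$ and width $d$, then Lemmas 5 and 6 give, for large $k$,

$$N+1\ge2^{k(r-c\sqrt r\log r)}.$$

It remains to compare the parameters. The numbers of states and actions are $O(k2^r+n|\mathcal I|)$. For fixed $\alpha$, both $L_k$ and $\Gamma$ are polynomial in these numbers. So, for large $k$ and with absolute implied constants,

$$\log L_k=O(k\sqrt r\log r),\qquad 2rk\le\log(1/\varepsilon_k)\le2rk+O(k\sqrt r\log r).$$

Consequently $L_k\le\varepsilon_k^{-O(\log r/\sqrt r)}$ and $N\ge\varepsilon_k^{-1/2+O(\log r/\sqrt r)}$. Choose $r$ large in terms of $\kappa$, and discard finitely many $k$.

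Finally, a general size bound $O(L^C\varepsilon^{-c'})$ would imply $C\kappa+c'\ge1/2-\kappa$ for every $\kappa>0$. Hence $c'\ge1/2$. ∎

**Proof of Corollary 1.** Take $r=1$, $k=n$ and $\delta=1/2$. Let $\mathcal I$ consist of the subsets of $\{1,\dots,n\}$ of size one or two, and impose (14). Intersect $\mathcal O_0$ with the hyperplane $\sum_t\varphi(t,a^*)=1/2$, and apply the map $\varphi\mapsto(2\varphi(I,a^*)/\theta)_{I\in\mathcal I}$. By Lemma 3, and Lemma 4 with $\xi=0$, the image is the correlation polytope

$$\operatorname{conv}\{(x^I)_{I\in\mathcal I}:x\in\{0,1\}^n\}.$$

Neither operation increases the order of a semidefinite representation. Lee et al. (2015) prove that every such representation of the correlation polytope has order $2^{\Omega(n^{2/13})}$. ∎
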